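# Rigidity of Gaussian approximations in high dimensional estimation of log-concave vectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low dimensional random projections of a log-concave vector are nearly Gaussian, and this has been proposed as an explanation for the success of Gaussian estimation formulas. We determine what happens when a fixed fraction of the dimensions is observed. Let $X\in\mathbb R^n$ be log-concave with covariance bounded above and below. It is observed through a random projection of rank $\alpha n$, with $\alpha$ bounded away from $0$ and $1$, and with Gaussian noise of bounded, possibly zero, variance. We prove that the Gaussian estimate has excess mean square error $o(n)$ if and only if $X$ is within $o(\sqrt n)$ of a Gaussian vector in the Wasserstein-2 metric. An excess of at most $\varepsilon n$, with $1/n\le\varepsilon\le1/2$, forces a distance of at most $C\sqrt n/\log(1/\varepsilon)$. This order is optimal at every positive noise level. The main tool is a dimension-free stability theorem for Gaussian deconvolution of log-concave laws. It also gives a Cramér–Wold theorem for proportional marginals of isotropic log-concave laws. For log-concave signals with bounded joint covariance in white Gaussian noise, it characterizes near-optimality of the Kalman filter, uniformly in dimension and horizon.

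*Keywords:* Gaussian approximations; Log-concave distributions; Random projections; Deconvolution; Kalman filter

## 1. Introduction

The Kalman filter and its ensemble versions estimate a state by the formula that would be exact if all the laws involved were Gaussian. Borkar, Dwivedi and Sahasrabudhe [1] suggested that high dimension itself may justify this practice. Their argument rests on the central limit theorem for convex sets [2,3], by which most low dimensional marginals of a log-concave law are nearly Gaussian even when the law is not. Related results on conditional means and random projections appear in [4–6].

In these results the number $k$ of observed directions is a vanishing fraction of the dimension $n$. For an isotropic vector, however, the Gaussian estimate removes at most a fraction $k/n$ of the variance. The main question is therefore whether high dimension can make the Gaussian formula nearly optimal for a non-Gaussian vector when $k$ is proportional to $n$. We answer it for log-concave vectors with well conditioned covariance: the formula is nearly optimal exactly when the whole vector is nearly Gaussian.

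Known results leave this open. Exact linearity of all regressions on projections characterizes spherical laws [7]. For a scalar in Gaussian noise, Calmon, Polyanskiy and Wu [8] showed that near-optimality of the linear estimate implies near-Gaussianity, at a logarithmic rate. For independent coordinates, the optimal error from proportionally many random measurements is known [9,10]. For ensemble filters, near-Gaussianity is known to be sufficient for accuracy [11,12]. To our knowledge, no converse uniform in the dimension was available for dependent coordinates. For general laws such a converse is false, since a law carried by a lattice can become almost exactly Gaussian after noise is added [13,14].

We show that log-concavity excludes this behavior. The proof follows the difference of two score functions along the heat flow and controls its Rayleigh quotient, as in the logarithmic convexity method for backward uniqueness [15]. The closest earlier result is the theorem of Klartag and Putterman [16] that the Rayleigh quotient of a conditional expectation decreases under Gaussian convolution of a log-concave law. We extend their calculation to an equation with a forcing term. We then show that a large score difference must have a small Rayleigh quotient, and so cannot be erased quickly.

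Section 2 treats observations in white noise, and Section 3 treats random projections. Section 4 deals with the Kalman filter, and Section 5 with sharpness. Throughout, $|\cdot|$ is the Euclidean norm (Hilbert–Schmidt for matrices), and $\|V\|=(E|V|^2)^{1/2}$. We write $W_2$ for the Wasserstein-2 metric, $D(\cdot\|\cdot)$ for relative entropy and $h$ for differential entropy.

### 1.1. Outline of the problem

Fix $\kappa\ge2$. For the main result we assume the following.

(**A1**) $X\in\mathbb R^n$ has a centered log-concave law $\mu$, whose covariance satisfies $\kappa^{-1}I\preceq\Sigma\preceq\kappa I$.

(**A2**) We observe $P$ and $Y=P(X+\sigma Z)$. Here $P$ is the orthogonal projection on a uniformly random $k$-dimensional subspace, $Z$ is standard Gaussian, and $X,Z,P$ are independent. Moreover $n\ge4\kappa$, $0\le\sigma^2\le\kappa$, and $\alpha=k/n\in[\kappa^{-1},1-\kappa^{-1}]$.

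Let $\nu=\mathcal N(0,\Sigma)$. The *Gaussian estimate* is the conditional mean computed as if $X$ had law $\nu$:
$$\widehat X=\Sigma\,\big(P(\Sigma+\sigma^2I)P\big)^{+}Y,$$
where $+$ denotes the pseudoinverse. It is the best estimate that is affine in $Y$. Its excess error is
$$\mathcal E=\|X-\widehat X\|^2-\|X-E[X|P,Y]\|^2=\|E[X|P,Y]-\widehat X\|^2 .$$

We always take $0<\varepsilon\le1/2$ and write $L=\log(1/\varepsilon)$. Theorem 3.3 shows that, for $\varepsilon\ge1/n$,
$$\frac{\mathcal E}{n}\le\varepsilon\quad\Longrightarrow\quad\frac{W_2^2(\mu,\nu)}{n}\le\frac{C_\kappa}{L^2},$$
and that $\mathcal E=o(n)$ if and only if $W_2^2(\mu,\nu)=o(n)$. The latter means that $X$ can be coupled with a Gaussian vector so that the mean square difference per coordinate tends to zero.

Our bounds in terms of $L$ are trivial when $\varepsilon$ is bounded below. For small $\varepsilon$, replacing $\varepsilon$ by $C\varepsilon^c$ changes $L$ by a bounded factor. We use both observations without further mention.

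## 2. Log-concave vectors in white noise

In this section $\mu$ and $\nu$ are any two distinct log-concave laws on $\mathbb R^n$. Let $X\sim\mu$ and $Y_s=X+\sqrt s\,Z$. Write $\mu_s=\mu*\mathcal N(0,sI)$ and $\nu_s=\nu*\mathcal N(0,sI)$, with densities $e^{-F_s}$ and $e^{-G_s}$. Differentiating the convolution gives
$$E[X|Y_s]=Y_s-s\nabla F_s(Y_s),\qquad \operatorname{Cov}(X|Y_s)=sI-s^2\nabla^2F_s(Y_s).\tag{1}$$
Since convolution preserves log-concavity,
$$0\preceq\nabla^2F_s\preceq s^{-1}I,\qquad 0\preceq\nabla^2G_s\preceq s^{-1}I.\tag{2}$$

The conditional laws in (1) are log-concave with bounded covariance, so their higher cumulants are bounded. Thus all derivatives of $F_s$ and $G_s$ grow at most polynomially, while $\mu_s$ has exponential tails, locally uniformly in $s>0$. This justifies the differentiations and integrations by parts below.

With expectations taken under $\mu_s$, define
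$$w_s=\nabla G_s-\nabla F_s,\qquad u(s)=E|w_s|^2,\qquad v(s)=E|\nabla w_s|^2,\qquad N(s)=\frac{v(s)}{u(s)},$$
and let $D(s)=D(\mu_s\|\nu_s)$. We have $u>0$ because $\mu_s\ne\nu_s$. By (1),
$$e(s)=s^2u(s)$$
is the excess mean square error incurred by estimating $X$ from $Y_s$ with the prior $\nu$.

We need the Gaussian transport and logarithmic Sobolev inequalities (see [17]):

(**F**) If $\gamma$ is Gaussian with covariance at most $\lambda I$, then every law $\pi$ satisfies
$$|\text{mean}(\pi)-\text{mean}(\gamma)|^2\le W_2^2(\pi,\gamma)\le2\lambda D(\pi\|\gamma)\le\lambda^2\int\Big|\nabla\log\frac{d\pi}{d\gamma}\Big|^2d\pi .$$

The identities (3) in the next lemma are known; see [18,19].

**Lemma 2.1.** *For $s>0$,*
$$D'=-\frac u2,\qquad -u'=v+2E\langle\nabla^2G\,w,w\rangle,\tag{3}$$
*and*
$$N\le-(\log u)'\le N+\frac2s,\qquad N'\le\frac1{4s^2}.\tag{4}$$

**Proof.** Put $\mathcal L=\Delta-\nabla F\cdot\nabla$ and $\Box=\partial_s-\frac12\Delta+\nabla F\cdot\nabla$. For a function $f(s,y)$, the heat equation and $E\mathcal Lf=0$ give
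$$\frac d{ds}Ef=E\big[\partial_sf+\tfrac12\Delta f\big]=E\,\Box f.$$
Direct differentiation gives
$$\Box(f^2)=2f\,\Box f-|\nabla f|^2,\qquad \Box\nabla f=\nabla\Box f-\nabla^2F\,\nabla f.$$
We have $\partial_sF=\frac12\Delta F-\frac12|\nabla F|^2$, and likewise for $G$. Hence
$$\Box(G-F)=-\tfrac12|w|^2,\qquad \Box w=g,\quad\text{where } g=-\nabla^2G\,w.$$
These formulas prove (3). The first part of (4) follows from (2).

For each coordinate $w_i$,
$$\frac d{ds}E|\nabla w_i|^2=2E\langle\nabla g_i,\nabla w_i\rangle-2E\langle\nabla^2F\,\nabla w_i,\nabla w_i\rangle-E|\nabla^2w_i|^2 .$$
The Bochner identity reads
$$E(\mathcal Lw_i)^2=E|\nabla^2w_i|^2+E\langle\nabla^2F\,\nabla w_i,\nabla w_i\rangle.$$
Integrating by parts, summing over $i$ and using $\nabla^2F\succeq0$, we get
$$v'\le-2E\langle g,\mathcal Lw\rangle-\|\mathcal Lw\|^2 .$$

Let $z=\mathcal Lw+Nw$. Then $E\langle z,w\rangle=0$ and $\|\mathcal Lw\|^2=\|z\|^2+N^2u$. Since $u'=2E\langle g,w\rangle-v$,
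$$uN'=v'-Nu'\le-\|z\|^2-2E\Big\langle g+\frac w{2s},z\Big\rangle\le\Big\|g+\frac w{2s}\Big\|^2 .$$
By (2), the matrix $(2s)^{-1}I-\nabla^2G$ has operator norm at most $(2s)^{-1}$. The last expression is therefore at most $u/(4s^2)$. □

We record two consequences. First, $u$ is nonincreasing. Convexity of relative entropy gives $D(r+t)\le W_2^2(\mu_r,\nu_r)/(2t)$ for $r\ge0$ and $t>0$. Therefore
$$u(r+2t)\le\frac{2D(r+t)}t\le\frac{W_2^2(\mu_r,\nu_r)}{t^2},\qquad e(s)\le4sD(s/2)\le4W_2^2(\mu,\nu).\tag{5}$$

Second, for $0\le s\le1$,
$$W_2(\mu_s,\nu_s)\le W_2(\mu_1,\nu_1)+\frac12\int_s^1\sqrt{u(r)}\,dr.\tag{6}$$
This is a flow argument in the manner of [17]. The Lipschitz flows $\dot y=\frac12\nabla F_r(y)$ and $\dot z=\frac12\nabla G_r(z)$ transport $\mu_r$ and $\nu_r$. Couple them optimally at time $1$. Convexity of $G_r$ gives
$$\frac d{dr}\|y-z\|^2\ge-\sqrt{u(r)}\,\|y-z\|.$$
Integration proves (6) for $s>0$, and the case $s=0$ follows by continuity.

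The next lemma propagates smallness of $u$ backward in time.

**Lemma 2.2.** *Suppose $u(1)\le\varepsilon n$ and $L\ge20$. Put $s_0=20/L$, and let $b>0$ satisfy $s_0v(s_0)\le u(s_0)+b$. Then*
$$u(s)\le\max\big\{\sqrt\varepsilon\,n,\ b\,e^{-7(s-s_0)/s_0}\big\}\qquad(s_0\le s\le1).$$
*In particular, $\int_{s_0}^1\sqrt u\le\varepsilon^{1/4}\sqrt n+s_0\sqrt b$.*

**Proof.** By (4), $-(\log u)'(t)\le N(r)+3/r$ whenever $t\ge r$. Integrating over $[r,1]$ gives
$$N(r)\ge\log\frac{u(r)}{u(1)}-\frac3r .$$
Suppose $u(s)>\sqrt\varepsilon\,n$. The same then holds on $[s_0,s]$, so on that interval
$$N\ge \frac L2-\frac3{s_0}=\frac7{s_0}.$$
At $s_0$ this yields $7u(s_0)\le u(s_0)+b$, so $u(s_0)\le b$. Now integrate $-(\log u)'\ge N\ge7/s_0$ over $[s_0,s]$. □

Our deconvolution theorem needs no assumption on means or covariances.

**Theorem 2.3.** *There is a universal constant $C$ such that, for all log-concave $\mu,\nu$ on $\mathbb R^n$ and all $s>0$,*
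$$W_2^2(\mu_s,\nu_s)\le\varepsilon sn\quad\Longrightarrow\quad W_2^2(\mu,\nu)\le\frac{Csn}{L}.$$

**Proof.** Rescale so that $s=1/3$. By (5), $u(1)\le3\varepsilon n$. Rename $3\varepsilon$ as $\varepsilon$, and assume $L\ge20$.

By (2), $v(s_0)\le n/s_0^2$, so Lemma 2.2 applies with $b=n/s_0$. Convolution does not increase $W_2$, so $W_2(\mu_1,\nu_1)\le\sqrt{\varepsilon n}$. Using (6),
$$W_2(\mu,\nu)\le2\sqrt{s_0n}+W_2(\mu_{s_0},\nu_{s_0})\le3\sqrt{s_0n}+2\varepsilon^{1/4}\sqrt n\le C\sqrt{n/L}.\qquad□$$

When $\nu$ is a well conditioned Gaussian, we obtain the optimal power of $L$.

**Theorem 2.4.** *Let $\mu$ be log-concave with covariance $\Sigma$, and let $\nu$ be the Gaussian law with the same mean and covariance. Suppose $asI\preceq\Sigma\preceq\kappa sI$, where $s>0$ and $a\ge0$. Then*
$$e(s)\le\varepsilon sn\quad\Longrightarrow\quad W_2^2(\mu,\nu)\le\frac{C_\kappa\,sn}{L(1+aL)} .$$

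**Proof.** We may assume that $s=1$, that the mean is zero, and that $L\ge20$.

At time $r$ we have $\nabla G_r(y)=By$, where $B=(\Sigma+rI)^{-1}$. Integration by parts gives $E[\nabla F_r\,y^T]=I$ and $E\nabla^2F_r=E[\nabla F_r\nabla F_r^T]$. Since $E[yy^T]=B^{-1}$, it follows that
$$E\nabla^2F_r=B+E[w_rw_r^T].$$
Expand $v=E|B-\nabla^2F_r|^2$ in (3) and use (2):
$$v(r)\le-u'(r)=E|\nabla^2F_r|^2-|B|^2\le\frac{E\operatorname{tr}\nabla^2F_r}r\le\frac{u(r)+b(r)}r,\tag{7}$$
where $b(r)=n/(a+r)$. Thus Lemma 2.2 applies with $b=b(s_0)$.

Inequality (7) also controls the times $r\le s_0$. It gives $-(ru)'\le b(r)\le s_0b(s_0)/r$, and so
$$ru(r)\le s_0u(s_0)+s_0b(s_0)\log(s_0/r).$$
Consequently
$$\int_0^{s_0}\sqrt u\le Cs_0\big(\sqrt{u(s_0)}+\sqrt{b(s_0)}\big).$$

By (F), $W_2(\mu_1,\nu_1)\le(1+\kappa)\sqrt{\varepsilon n}$. Inserting these bounds and Lemma 2.2 in (6), we get
$$W_2(\mu,\nu)\le C_\kappa\varepsilon^{1/4}\sqrt n+Cs_0\sqrt{\frac n{a+s_0}} .$$
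The claim follows since $s_0=20/L$ and $a\le\kappa$. □

## 3. Projections of proportional dimension

In this section constants depend only on $\kappa$. We use two results on log-concave laws.

**Theorem 3.1** ([20,21]). *There is a universal $C_0$ such that, if $U\in\mathbb R^n$, $n\ge2$, has a log-concave density $p$ and covariance $\Gamma$, then:*

*(a) $\operatorname{Var}f(U)\le C_0\|\Gamma\|_{\rm op}\log n$ for every 1-Lipschitz $f$;*

*(b) $(\det\Gamma)^{1/2}\sup p\le C_0^n$.*

The logarithm in (a) has since been removed (see [22]), but we do not need this. We also use an elementary counterpart of (b). Since Gaussian laws maximize entropy, every density $p$ on $\mathbb R^d$ with covariance $\Gamma$ satisfies
$$(\det\Gamma)^{1/2}\sup p\ge(2\pi e)^{-d/2}.\tag{8}$$

The link with Section 2 is that a random projection, once its subspace is forgotten, is nearly an observation in white noise.

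**Lemma 3.2.** *Let $P$ be as in (A2). Let $U$ be centered, log-concave and independent of $P$, with covariance $\kappa^{-1}I\preceq\Gamma\preceq2\kappa I$. Put*
$$\rho=\operatorname{tr}\Gamma/n,\qquad r=\rho(1-\alpha)/\alpha,\qquad\tau=\sqrt{\log n}.$$
*There is a standard Gaussian vector $Z'$, independent of $U$, such that*
$$\|PU-\alpha(U+\sqrt rZ')\|\le C\tau,\tag{9}$$
$$\big\|E[(I-P)\Gamma^{-1}U\,|\,U,PU]-(1-\alpha)(\Gamma^{-1}U-Z'/\sqrt r)\big\|\le C\tau.\tag{10}$$

**Proof.** All error terms below are measured in $L^2$. By Theorem 3.1(a),
$$|U|=\sqrt{\rho n}+O(\tau),\qquad|\Gamma^{-1/2}U|=\sqrt n+O(\tau).\tag{11}$$

By rotational invariance,
$$PU=\beta U+\sqrt{\beta(1-\beta)}\,|U|\,\theta .$$
Here $\theta$ is, given $U$, uniform on the unit sphere of $U^\perp$. The variable $\beta$ is independent of $(U,\theta)$ and has law $\mathrm{Beta}(k/2,(n-k)/2)$, with mean $\alpha$ and variance at most $1/n$.

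Take independent $\zeta\sim\mathcal N(0,1)$ and $\chi\sim\chi_{n-1}$, and set $Z'=\zeta U/|U|+\chi\theta$. This vector is standard Gaussian given $U$, and $Z'=\sqrt n\,\theta+O(1)$. Also
$$\big|\sqrt{\beta(1-\beta)}-\sqrt{\alpha(1-\alpha)}\big|\le C|\beta-\alpha|.$$
With (11) and $\alpha(1-\alpha)\rho=\alpha^2r$, this proves (9).

Next write $V=\Gamma^{-1}U=\lambda U+V_\perp$ with $V_\perp\perp U$. Given $U$ and $PU$, the projection $P$ is determined on the plane spanned by $U$ and $\theta$. On the complement of this plane it is a uniformly random projection of rank $k-1$. Its conditional mean there is $(k-1)/(n-2)=\alpha+O(1/n)$ times the identity. Since $E\langle V_\perp,\theta\rangle^2\le C$,
$$E[(I-P)V\,|\,U,PU]=(1-\alpha)V-\lambda(PU-\alpha U)+O(1).$$

We have $|PU-\alpha U|\le|U|$ and $\lambda=|\Gamma^{-1/2}U|^2/|U|^2$. Hence (11) gives
$$|\lambda-\rho^{-1}|\,|U|\le C\,\big|\,|\Gamma^{-1/2}U|-|U|/\sqrt\rho\,\big|=O(\tau).$$
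We may therefore replace $\lambda$ by $1/\rho$. Then (10) follows from (9) and $\alpha\sqrt r/\rho=(1-\alpha)/\sqrt r$. □

We can now prove the main result.

**Theorem 3.3.** *Assume (A1) and (A2), and let $W=W_2(\mu,\mathcal N(0,\Sigma))$.*

*(i) If $\mathcal E\le\varepsilon n$ and $1/n\le\varepsilon\le1/2$, then*
$$W^2\le\frac{Cn}{\log^2(1/\varepsilon)}.$$

*(ii) Conversely, $\mathcal E\le Cn\,(W^2/n)^{1/3}$.*

*In particular, as $n\to\infty$ with $\kappa$ fixed, $\mathcal E=o(n)$ if and only if $W^2=o(n)$.*

**Proof.** Let $U=X+\sigma Z$, with law $\mu'$ and covariance $\Gamma=\Sigma+\sigma^2I$, and let $\nu'=\mathcal N(0,\Gamma)$. Then $Y=PU$, and the Gaussian estimate of $U$ is $\widehat U=\Gamma(P\Gamma P)^+Y$. Put
$$d=E[X|P,Y]-\widehat X,\qquad d_\perp=(I-P)d.$$
We have $P\widehat U=Y$, $(I-P)\widehat U=(I-P)\widehat X$ and $E[(I-P)Z|P,Y]=0$. Therefore
$$d_\perp=E[U|P,Y]-\widehat U.\tag{12}$$

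*Part (i).* Since $(I-P)\Gamma^{-1}\widehat U=0$, (12) gives
$$\big\|E[(I-P)\Gamma^{-1}U\,|\,P,Y]\big\|\le\kappa\sqrt{\varepsilon n}.\tag{13}$$

Take $r$ and $Z'$ from Lemma 3.2, and set
$$s=\sigma^2+r,\qquad Y'=U+\sqrt rZ',\qquad R=\Gamma^{-1}U-Z'/\sqrt r .$$
Then $Y'\sim\mu_s$, and $s$ is bounded above and below by positive constants. By (1),
$$E[R|Y']=\Gamma^{-1}\big(Y'-r\nabla F_s(Y')\big)-\nabla F_s(Y')=(I+r\Gamma^{-1})\,w_s(Y').$$
Hence $u(s)\le E\langle R,w_s(Y')\rangle$.

Let $\psi=w_s(Y/\alpha)$. By (2) and (9), $\|\psi-w_s(Y')\|\le C\tau$. Since $e(s)\le\operatorname{tr}\Sigma$, the norms $\|w_s(Y')\|$ and $\|\psi\|$ are at most $C\sqrt n$, and so is $\|R\|$. As $\psi$ is a function of $Y=PU$, we may apply (10) and then (13):
$$(1-\alpha)u(s)\le E\langle(I-P)\Gamma^{-1}U,\psi\rangle+C\tau\sqrt n\le C\sqrt\varepsilon\,n+C\sqrt{n\log n}.$$
Because $\varepsilon\ge1/n$, this gives $e(s)\le C\varepsilon^{1/3}n$. Theorem 2.4, with $a=1/(\kappa s)$, proves (i).

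*Part (ii).* If $\sigma=0$, then $Pd=0$. Otherwise, given $P$, the mean of $|Pd|^2$ is the white noise excess error for the marginals $P\mu$ and $P\nu$. Projection increases neither relative entropy nor $W_2$, so (5) gives
$$\|Pd\|^2\le4\sigma^2D(\sigma^2/2)\le4W^2.\tag{14}$$

Let $Q$ be a projection, independent of $U$, whose range contains that of $P$. Apply (F) to the conditional laws of $QU$ given $PU$. By (12) and the chain rule,
$$\|Qd_\perp\|^2\le4\kappa\,E\,D(Q\mu'\|Q\nu').\tag{15}$$
Choose $Q$ uniformly among such projections of rank $k'=\lceil(n+k)/2\rceil$. Then $\|d_\perp\|^2\le2\|Qd_\perp\|^2$. Since the means and covariances agree, for every $t>0$,
$$D(Q\mu'\|Q\nu')=h(Q\nu')-h(Q\mu')\le\frac{W^2}{2t}+h(Q\mu'_t)-h(Q\mu').$$
Here we used $h(Q\nu')\le h(Q\nu'_t)$ and $D(Q\mu'_t\|Q\nu'_t)\le W^2/(2t)$. We claim that
$$E\big[h(Q\mu'_t)-h(Q\mu')\big]\le Cn\sqrt t.\tag{16}$$
Optimizing over $t$ then proves (ii).

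To prove (16), first consider a scalar log-concave variable $\xi$, and let $e^{-f}$ be the density of $\xi+\sqrt r\zeta$. Its maximum is at most $(\operatorname{Var}\xi)^{-1/2}$. By (2), $|f'|^2\le(2/r)(f-\min f)$. Integrating on each side of the mode,
$$\int |f'|^2e^{-f}\le\sqrt{2/r}\int\sqrt{f-\min f}\;|f'|e^{-f}\le\frac C{\sqrt{r\operatorname{Var}\xi}}.$$
De Bruijn's identity now gives
$$h(\xi+\sqrt t\zeta)-h(\xi)\le C\sqrt{t/\operatorname{Var}\xi}.\tag{17}$$

Let $U_1,\dots,U_{k'}$ be the coordinates of $U$ in a uniformly random orthonormal basis of the range of $Q$. Let $\zeta_j$ be independent standard Gaussians. Given the basis, the entropy difference in (16) is a mutual information. By the chain rule and independence of the $\zeta_j$,
$$I\big((\zeta_j)_j;(U_j+\sqrt t\zeta_j)_j\big)\le\sum_jI\big(\zeta_j;U_j+\sqrt t\zeta_j\,\big|\,U_i,\ i\ne j\big).$$
By (17) and symmetry, it remains to show that
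$$E\operatorname{Var}(U_{k'}|U_1,\dots,U_{k'-1})^{-1/2}\le C.\tag{18}$$

Fix the first $k'-1$ basis vectors, and let $\bar p$ be the density of $(U_1,\dots,U_{k'-1})$. Given that this vector equals $y$, let $A$ be the covariance of $U$ on the orthogonal complement. That complement has dimension $\ell=n-k'+1\ge\max\{2,n/(2\kappa)\}$. For $\theta$ uniform on its unit sphere,
$$E_\theta\langle A\theta,\theta\rangle^{-1/2}\le\big(E_\theta\langle A\theta,\theta\rangle^{-\ell/2}\big)^{1/\ell}=(\det A)^{-1/(2\ell)}\le C\,\bar p(y)^{-1/\ell}.$$
The last step uses (8), since the conditional density is at most $C^n/\bar p(y)$ by Theorem 3.1(b).

Finally, if $y_0$ is a mode of $\bar p$, log-concavity gives
$$\bar p(y)^{1-1/\ell}\,\bar p(y_0)^{1/\ell}\le\bar p\big((1-1/\ell)y+y_0/\ell\big).$$
Hence $\int\bar p^{\,1-1/\ell}\le(1-1/\ell)^{-n}\bar p(y_0)^{-1/\ell}\le C$, again by (8). This proves (18). □

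**Remark 1.** Some lower bound on $\varepsilon$ is needed in (i). If $X$ is uniform on a centered ball and $\sigma=0$, then $\mathcal E=0$ although $X$ is not Gaussian.

The same tools give a dimension-free Cramér–Wold theorem. Its Gaussian case is a converse to the central limit theorem for convex sets.

**Corollary 3.4.** *Let $\mu,\nu$ be log-concave laws on $\mathbb R^n$ with zero mean and identity covariance, and let $P$ be as in (A2). If $E\,W_2^2(P\mu,P\nu)\le\varepsilon n$ and $1/n\le\varepsilon\le1/2$, then*
$$W_2^2(\mu,\nu)\le Cn/L.$$
*If $\nu$ is Gaussian, then $W_2^2(\mu,\nu)\le Cn/L^2$.*

**Proof.** By convexity of $W_2^2$, the averages over $P$ of the laws $P\mu$ and $P\nu$ are within distance $\sqrt{\varepsilon n}$. Apply (9) to both, with $r=(1-\alpha)/\alpha$. This gives
$$W_2^2(\mu_r,\nu_r)\le C(\varepsilon n+\log n)\le C\sqrt\varepsilon\,n.$$
The first claim follows from Theorem 2.3. For the second, (5) gives $e(3r)\le C\sqrt\varepsilon\,n$, and Theorem 2.4 applies. □

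## 4. The Kalman filter

We turn to the dynamic situation, where no randomness of the sensors is needed. Let $\xi=(\xi_1,\dots,\xi_T)$, with $\xi_t\in\mathbb R^k$, have a log-concave law $\mu$ on $\mathbb R^n$, $n=kT$. We observe $Y_t=\xi_t+Z_t$, with independent standard Gaussian noise.

Let $\nu$ be the Gaussian law with the mean and covariance $\Sigma$ of $\xi$. Let $\widehat\xi_t$ be the conditional mean of $\xi_t$ given $Y_{\le t}$, computed under $\nu$, and put
$$\mathcal E_K=\sum_{t=1}^T\big\|E[\xi_t|Y_{\le t}]-\widehat\xi_t\big\|^2 .$$

The main example is the output $\xi_t=H_tX_t$ of a linear system with independent log-concave initial state and disturbances. Then $\widehat\xi_t$ is the Kalman filter's estimate of the output, and $\mathcal E_K$ is its cumulative excess error. If the system is exponentially stable, with bounded $H_t$ and bounded initial and disturbance covariances, then $\Sigma$ is bounded uniformly in $T$.

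**Theorem 4.1.** *Suppose $aI\preceq\Sigma\preceq\kappa I$, where $a\ge0$. Then $\mathcal E_K\le16\,W_2^2(\mu,\nu)$, and*
$$\mathcal E_K\le\varepsilon kT\quad\Longrightarrow\quad W_2^2(\mu,\nu)\le\frac{C_\kappa\,kT}{L(1+aL)}.$$

**Proof.** Assume that the mean is zero, and put $d_t=E[\xi_t|Y_{\le t}]-\widehat\xi_t$.

Compare the conditional densities of $Y_t$ given $Y_{<t}$ under $\mu_1$ and $\nu_1$. By (1), the gradient of their log ratio is $d_t$. The Gaussian one has covariance at most $(1+\kappa)I$. Thus (F) and the chain rule give $2D(1)\le(1+\kappa)\mathcal E_K$. By (5), $u(2)\le(1+\kappa)\mathcal E_K$. The implication now follows from Theorem 2.4 with $s=2$.

For the first assertion, write $\Sigma+I=MM^T$ with $M$ block lower triangular, and let $\iota=M^{-1}Y$. Under $\nu_1$, the blocks $\iota_t$ are independent standard Gaussian innovations.

The Gaussian estimate of $\xi$ from all of $Y$ is $m=Y-M^{-T}\iota$. It follows that $m-\widehat\xi=-K\iota$, where $K$ is the strictly upper block triangular part of $M^{-T}$. Since $M^{-T}$ is block upper triangular with operator norm at most $1$, we have $\|K\|_{\rm op}\le2$. Now
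$$\mathcal E_K=E\langle d,\xi-\widehat\xi\rangle=E\langle d,E[\xi|Y]-m\rangle-E\langle K^Td,\iota\rangle .$$
The block $(K^Td)_t$ is a function of $Y_{<t}$. By (F) and the chain rule, $\sum_t\|E[\iota_t|Y_{<t}]\|^2\le2D(1)$. Cauchy–Schwarz and (5) therefore give
$$\sqrt{\mathcal E_K}\le\sqrt{e(1)}+2\sqrt{2D(1)}\le4W_2(\mu,\nu).\qquad□$$

## 5. Sharpness

We construct log-concave laws whose departure from Gaussianity lies entirely at high frequencies. The construction uses the smoothing property of lattices [13].

**Proposition 5.1.** *Fix $s>0$. There is $c>0$ such that the following holds for all sufficiently small $\varepsilon$ and every multiple $n$ of $m=\lceil L\rceil$. There is a centered log-concave law $\mu$ on $\mathbb R^n$ with $\frac12I\preceq\Sigma\preceq2I$ such that, for $\nu=\mathcal N(0,\Sigma)$,*
$$e(s)\le\varepsilon n,\qquad D(s)\le\varepsilon n,\qquad W_2^2(\mu,\nu)\ge cn/L^2.$$

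**Proof.** All three quantities are additive over products, so we take $n=m$. Constants may depend on $s$.

By the Minkowski–Hlawka theorem [23], there is a lattice of covolume one whose dual has no nonzero vector shorter than $c_1\sqrt m$, with $c_1$ universal. Dilate this lattice by $\eta>0$ and call the result $\Lambda$.

The nonzero frequencies $\omega\in2\pi\Lambda^*$ have length at least $\ell=2\pi c_1\sqrt m/\eta$. By a packing argument, at most $(2j+3)^m$ of them have length below $(j+1)\ell$. Put $t=s/(1+s)$. Summing over $j\ge1$, we can fix $\eta$, depending only on $s$, so that
$$\sum_{\omega\ne0}(1+|\omega|^2)\,e^{-t|\omega|^2/2}\le e^{-m}.\tag{19}$$

Let $\varphi(x)=\operatorname{dist}(x,\Lambda)$. Write $\overline f$ for the average of a periodic function $f$ over the Voronoi cell of the origin. Let $g$ be the multiple of $e^{\varphi^2/2}$ with $\overline g=1$. Let $\mu$ be the probability law proportional to $g\,d\gamma$, where $\gamma=\mathcal N(0,I)$. It is symmetric, and it is log-concave because
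$$\tfrac12|x|^2-\tfrac12\varphi(x)^2=\max_{z\in\Lambda}\big(\langle x,z\rangle-\tfrac12|z|^2\big).$$

The Fourier coefficients of $g$ have modulus at most one. By (19), $\int g\,d\gamma=1+O(e^{-m})$ and $\|\Sigma-I\|_{\rm op}=O(e^{-m})$. The density of $\mu_s$ relative to $\gamma_s$ is
$$y\longmapsto\frac{E\,g\big(y/(1+s)+\sqrt tZ\big)}{\int g\,d\gamma}.$$
By (19) again, it equals $1+O(e^{-m})$ and has gradient $O(e^{-m})$, uniformly in $y$. By (1), the linear estimate $y/(1+s)$ is within $O(e^{-m})$ of the conditional mean. The best affine estimate does no worse, so $e(s)\le Ce^{-2m}$. By (F), also $D(s)\le Ce^{-2m}$.

It remains to bound $W_2$ from below. On the Voronoi cell, $\varphi(x)=|x|$. Let $M$ be its median under the uniform law, and let $\delta=M/m$. A ball of radius $M$ has volume at least $\eta^m/2$, so $M\ge c\sqrt m$. The cell is convex and contains the origin, so the set $\{\varphi\le M-\delta\}$ has probability at least $\frac12(1-1/m)^m\ge\frac18$.

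Consider the 1-Lipschitz function
$$\psi=\min\{\delta,(\varphi-M+\delta)_+\}.$$
Let $x,x'$ be independent uniform points of the cell. Both $\psi$ and $g$ are nondecreasing functions of $\varphi$. If $\varphi(x)\ge M$ and $\varphi(x')\le M-\delta$, then
$$\psi(x)-\psi(x')=\delta,\qquad g(x')\le e^{-M^2/(2m)}g(x).$$
Moreover $E[g(x);\varphi(x)\ge M]\ge\frac12$. Hence
$$\overline{\psi g}-\overline\psi=\tfrac12E\big[(\psi(x)-\psi(x'))(g(x)-g(x'))\big]\ge\frac\delta{16}\big(1-e^{-M^2/(2m)}\big)\ge c\delta .$$
By (19), the left side differs from $\int\psi\,d\mu-\int\psi\,d\gamma$ by $O(\delta e^{-m})$. For large $m$ this gives $W_2(\mu,\gamma)\ge c/\sqrt m$. Since $W_2(\gamma,\nu)\le C\sqrt m\,e^{-m}$, we conclude that $W_2^2(\mu,\nu)/m\ge c/m^2$. □

Thus the order $L^{-2}$ in Theorem 2.4 is optimal for well conditioned covariances. It is also optimal in Theorem 3.3(i) for every fixed $\sigma>0$. Indeed, (14) and (15) with $Q=I$ give $\mathcal E\le8\kappa D(\sigma^2/2)$, and we apply the proposition with $s=\sigma^2/2$ and $n\ge1/\varepsilon$.

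**Remark 2.** Log-concavity cannot be dropped from Theorem 2.4. Replace $g\,dx$ above by $\eta^m\sum_{z\in\Lambda}\delta_z$, whose Fourier coefficients all equal one. Then $\mu$ is a lattice Gaussian as in [14], and the same calculation gives $e(s)\le Ce^{-2m}$. But now $W_2^2(\mu,\gamma)\ge\int\varphi^2d\gamma\ge cm$.

## 6. Concluding remarks

For well conditioned log-concave vectors, the mechanism proposed in [1] does not extend to observations of a fixed fraction of the dimensions. If such a vector is at distance of order $\sqrt n$ from its Gaussian counterpart, then every affine estimate has an excess error of order $n$. This includes the analysis mean of an ensemble Kalman filter, which is affine in the current observation, whenever the true forecast law and the sensors satisfy (A1) and (A2) after centering.

Several questions remain. For two arbitrary log-concave laws, our results place the optimal order in Theorem 2.3 between $L^{-2}$ and $L^{-1}$. We have not proved sharpness of Theorem 3.3(i) for noiseless observations, nor sought the best dependence on $\alpha$. Finally, nonlinear dynamics need not preserve log-concavity, and our results do not cover the forecast laws that then arise.
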